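# Global Regulation of Feedforward Nonlinear Systems: The Exact Limit on Output-Dependent Growth Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns uncertain, possibly time-varying feedforward systems of order $n\ge2$. Their growth rate is an unknown continuous function of the input times a known continuous nondecreasing function $\rho(|y|)\ge1$ of the output. We prove that one deterministic causal output feedback controller can globally regulate this whole class if and only if $\int_0^\infty\rho(s)^{1-n}ds=\infty$. For $\rho(s)=1+s^p$, the previously known range $p<1/n$ is thus replaced by the exact range $p\le1/(n-1)$. The controller switches finitely often and respects any prescribed input bound. Under additive square-integrable disturbances, the exact condition becomes $\int_0^\infty s\rho(s)^{1-2n}ds=\infty$, which gives $p\le2/(2n-1)$. For state feedback without disturbances and $n\ge3$, the exact range is $p<1/(n-2)$.

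**Index Terms.** Feedforward nonlinear systems, global regulation, output feedback, logic-based switching, limits of feedback.

## I. Introduction

In a feedforward system, each integrator of a chain is perturbed by the input and by states that lie closer to the input. Slow, small control actions suit this structure. They underlie saturation and forwarding designs [2], [3], as well as low-gain scaling [4].

For output feedback, much of the progress has consisted in enlarging the admissible growth rate. Unknown constant rates are treated with dynamic gains in [5], [6]. A factor $1+|y|^p$ is harder to handle, because slowing the loop enlarges the excursion of $y$ and hence the rate itself.

The closest result is due to Fan, Zhang, Feng and Li [1]. Their logic-based switching gain handles the rate $\theta\gamma(u)(1+|y|^p)$ with unknown $\theta$, known $\gamma$ and known $p<1/n$, also under bounded square-integrable disturbances. According to the account in [1], earlier single dynamic gains reached $p<1/(2n)$, and dual gains relaxed that bound only for special polynomial input factors. We know of no wider range than that of [1] for general $\gamma$.

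All these conditions are sufficient only. Limits of feedback are known for other classes, such as systems whose unmeasured states escape in finite time [7] and uncertain discrete-time systems [8], [9]. This suggests two questions: (i) *Exactly which output-dependent rates permit global regulation?* (ii) *What design attains that limit?* This article answers both.

- ***System class.*** Regulation is achieved for every known continuous nondecreasing $\rho\ge1$ with $\int_0^\infty\rho^{1-n}ds=\infty$. The input factor need not be known. For powers, a single controller covers all $p\le1/(n-1)$.
- ***Control approach.*** Low-gain feedback alternates with short open-loop transfers that sweep the unmeasured state $x_n$ across the real line. The input stays within any prescribed bound.
- ***Optimality.*** If the integral converges, every deterministic causal output feedback controller fails on some time-varying member of the class. Exact conditions are also obtained for square-integrable disturbances and, when $n\ge3$, for undisturbed state feedback.

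The scaled observer, the form of the supervised signal and the argument of Lemma 4 are adapted from [1]. The sweep borrows from Nussbaum's oscillating gains [10] and Mårtensson's exhaustive search [11], although it acts on a state rather than on a controller parameter.

Section II states the problem and two auxiliary lemmas. Section III gives the controller and the main results. Section IV treats disturbances and state feedback, Section V contains examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Problem Formulation

For $n\ge2$, consider
$$
\begin{aligned}
\dot x_i&=x_{i+1}+f_i(t,x,u)+\varpi_i(t),\quad i=1,\dots,n-1,\\
\dot x_n&=u+\varpi_n(t),\qquad y=x_1 .
\end{aligned}\tag{1}
$$
The unknown functions $f_i$ are measurable in $t$ and continuous in $(x,u)$. Solutions are taken in the sense of Carathéodory and need not be unique. The disturbance $\varpi$ is zero except in Sections III-A, III-B and IV-A, where $\varpi\in L^2([0,\infty);\mathbb R^n)$.

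**Assumption 1.** There are a known continuous nondecreasing function $\rho:[0,\infty)\to[1,\infty)$ and an unknown continuous function $\gamma\ge0$ such that
$$
|f_i(t,x,u)|\le\gamma(u)\rho(|y|)\Big(\sum_{j=i+2}^{n}|x_j|+|u|\Big),\quad i=1,\dots,n-1. \tag{2}
$$

The assumption of [1] is the case $\rho(s)=1+s^p$, $p<1/n$, with $\gamma$ known up to a constant factor.

A controller achieves *global regulation* if the following holds for every system satisfying Assumption 1 and every initial state: each maximal closed-loop solution exists on $[0,\infty)$, all its signals are bounded, and $x(t)\to0$. Our negative results already rule out global existence together with $x(t)\to0$.

For $k=1,2$, introduce the condition
$$
\int_0^\infty\frac{s^{k-1}}{\rho(s)^{kn-1}}\,ds=\infty. \tag{C$k$}
$$

### B. Gain Sequences

**Lemma 1.** If (C$k$) holds, there are an increasing sequence $r_m\ge1$ and numbers $\omega_m\in(0,1]$ such that $\sum_m\omega_m=\infty$ and
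$$
\frac{r_m}{r_{m+1}}\to0,\qquad
\frac{\omega_mr_m}{\omega_{m+1}r_{m+1}}\to0,\qquad
\frac{\rho\big((\omega_mr_m^{kn-1})^{1/k}\big)}{r_m}\to0. \tag{3}
$$

*Proof.* Fix an integer $j\ge2$ and put $R_l=j^{2l}$. Consider the indices $l\ge l_0$, where $R_{l_0}>j\rho(0)$. Let $\Omega_l$ be the largest number in $(0,1]$ for which $Y_l=(\Omega_lR_l^{kn-1})^{1/k}$ satisfies $\rho(Y_l)\le R_l/j$.

Suppose that $\sum\Omega_l<\infty$. For large $l$ we then have $\Omega_l<1$, so $\rho(Y_l)=R_l/j$ and $Y_l$ increases to infinity. Moreover,
$$
\int_{Y_{l-1}}^{Y_l}\frac{s^{k-1}ds}{\rho(s)^{kn-1}}
\le Y_l^k\Big(\frac j{R_{l-1}}\Big)^{kn-1}=j^{3(kn-1)}\Omega_l .
$$
This contradicts (C$k$). Hence $\sum\Omega_l=\infty$.

Call $l$ a *record* if $j^l\Omega_l\ge j^i\Omega_i$ for all $l_0\le i\le l$. If $l$ is the last record not exceeding $i$, then $\Omega_i\le j^{l-i}\Omega_l$. The full sum is therefore at most twice the sum over records, so the latter diverges. For records $l<l'$, we have $R_{l'}\ge jR_l$ and $\Omega_{l'}R_{l'}\ge j\Omega_lR_l$.

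For $j=2,3,\dots$ in turn, select a finite block of records with $\sum\Omega_l\ge1$. Start it so late that its first values of $R_l$ and $\Omega_lR_l$ are at least $j$ times the last values of the preceding block. List the selected pairs $(R_l,\Omega_l)$ as $(r_m,\omega_m)$. On block $j$, each ratio in (3) is at most $1/j$. ∎

### C. An Escaping Output

**Lemma 2.** Suppose that (C$k$) fails, and let $K>0$. There is a smooth function $y_*:[0,\infty)\to[1,\infty)$, tending to infinity, such that $\rho(y_*(t)-1)\ge K(1+t)$ and
$$
h(t):=\frac{y_*^{(n-1)}(t)}{1+t}\in L^k\cap L^\infty .
$$

*Proof.* The function $\rho$ is unbounded, so $\sigma(v)=\min\{s\ge0:\rho(s)\ge v\}$ is finite and nondecreasing. Since $s<\sigma(v)$ exactly when $\rho(s)<v$, Tonelli's theorem gives
$$
\int_0^\infty\frac{\sigma(v)^k}{v^{kn}}dv=\frac k{kn-1}\int_0^\infty\frac{s^{k-1}ds}{\rho(s)^{kn-1}}<\infty .
$$
By monotonicity, $\sigma(v)^kv^{1-kn}$ is also bounded.

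Take a smooth $\psi\ge0$ supported in $[1,2]$ with integral one, and set
$$
y_*(t)=1+\int_0^\infty\frac1{1+t}\,\psi\Big(\frac v{1+t}\Big)\sigma(Kv)\,dv .
$$
Then $y_*(t)-1\ge\sigma(K(1+t))$, which gives the lower bound on $\rho$ and $y_*\to\infty$. Differentiating the kernel yields $|h(t)|\le c(1+t)^{-n}\sigma(2K(1+t))$ for a constant $c$. The right side belongs to $L^k\cap L^\infty$. ∎

With such a $y_*$, define $g(t,y)=(1+t)\max\{0,1-|y-y_*(t)|\}$. This function is continuous, is Lipschitz in $y$, and satisfies
$$
0\le g(t,y)\le\rho(|y|)/K,\qquad g(t,y_*(t))=1+t. \tag{4}
$$

## III. Switching Output Feedback Control

### A. Design of the Controller

Let $e_1,\dots,e_n$ be the unit vectors and $\Delta$ the upper shift matrix. Choose $a,b\in\mathbb R^n$ so that $A=\Delta-ae_1^{\rm T}$ and $B=\Delta-e_nb^{\rm T}$ are Hurwitz. For a constant gain $r\ge1$, put
$$
\xi_i=x_i/r^{n-i},\qquad i=1,\dots,n. \tag{5}
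$$
Thus $\xi_1$ is measured and $\xi_n=x_n$. System (1) becomes
$$
\dot\xi=r^{-1}\Delta\xi+e_nu+\Psi+\tilde\varpi, \tag{6}
$$
where $\Psi_i=f_i/r^{n-i}$ for $i<n$, $\Psi_n=0$, and $\|\tilde\varpi\|\le\|\varpi\|$. By (2),
$$
\|\Psi\|\le\frac{n\gamma(u)\rho(|y|)}{r}\Big(\frac{\|\xi\|}r+|u|\Big). \tag{7}
$$
The feedback law is
$$
\dot\eta=r^{-1}\big(B\eta+a(\xi_1-\eta_1)\big),\qquad u=-r^{-1}b^{\rm T}\eta. \tag{8}
$$

### B. Lyapunov Estimates

**Lemma 3.** There are $\kappa_*\in(0,1]$ and $C\ge1$, depending only on $n,a,b$, with the following property. Suppose that (8) is applied on $[t_0,t]$ with $\eta(t_0)=0$, and that $n\gamma(u)\rho(|y|)\le\kappa_*r$ almost everywhere on this interval. Then $Z=(\xi,\eta)$ satisfies
$$
\|Z(t)\|^2+\frac1r\int_{t_0}^t\|Z\|^2ds\le C^2\Big(\|\xi(t_0)\|^2+r\int_{t_0}^t\|\varpi\|^2ds\Big). \tag{9}
$$

*Proof.* We have $\dot Z=r^{-1}\Xi Z+(\Psi+\tilde\varpi,0)$ with a constant matrix $\Xi$. In the coordinates $(\eta,\xi-\eta)$, this matrix is block triangular with diagonal blocks $B$ and $A$, so it is Hurwitz. Let $\Xi^{\rm T}P+P\Xi=-I$ and $V=Z^{\rm T}PZ$.

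By (7), $\|\Psi\|\le\kappa_*(1+\|b\|)\|Z\|/r$. Choose $\kappa_*$ with $8\kappa_*\|P\|(1+\|b\|)\le1$. Young's inequality gives
$$
\dot V\le-\frac{\|Z\|^2}{2r}+4r\|P\|^2\|\varpi\|^2,
$$
and integration proves (9). ∎

**Lemma 4.** Suppose that $u$ and $y$ are bounded and square integrable along a solution of (1) on $[t_0,T)$, where $T\le\infty$. Then so is $x$. If $T=\infty$, then $x(t)\to0$.

*Proof.* Let $G=\sup\gamma(u)\rho(|y|)$ along the solution, and let $A^{\rm T}Q+QA=-I$. For the analysis only, use (5) with $r=\max\{1,8nG\|Q\|\}$. Write $\Delta\xi=A\xi+a\xi_1$ in (6). By (7) and Young's inequality,
$$
\frac d{dt}\,\xi^{\rm T}Q\xi\le-\frac{\|\xi\|^2}{2r}+c\big(y^2+u^2+\|\varpi\|^2\big)
$$
for some constant $c$. Hence $x\in L^\infty\cap L^2$. By (1) and (2), also $\dot x\in L^2$, so $x\to0$ when $T=\infty$. ∎

### C. Design of the Switching Mechanism

Assume (C1), and prescribe an input bound $\bar u>0$.

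(I) *Initialization.* Take the sequences of Lemma 1 with $k=1$. Put $\epsilon_m=\omega_m\le1$ and $Y_m=\epsilon_mr_m^{n-1}$, so that
$$
\frac{r_m}{r_{m+1}}\to0,\qquad\frac{\epsilon_mr_m}{\epsilon_{m+1}r_{m+1}}\to0,\qquad\frac{\rho(Y_m)}{r_m}\to0. \tag{10}
$$
Discard finitely many terms to obtain $\|b\|\epsilon_m\le\bar ur_m$ for all $m$. Then choose $d_m$ with $|d_m|\le\epsilon_m$ and
$$
\frac{d_m}{\epsilon_m}\to0,\qquad \sup_M\sum_{m\le M}d_m=+\infty,\qquad\inf_M\sum_{m\le M}d_m=-\infty. \tag{11}
$$
For instance, split the indices into consecutive finite groups, the $j$th having $\sum\epsilon_m=E_j\ge j^2$. On that group take $d_m=(-1)^jj\epsilon_m/E_j$. Finally, set $t_1=0$.

(II) *Switching logic.* Stage $m$ starts at $t_m$ and uses $r=r_m$ in (5) and (8). Reset $\eta(t_m)=0$, and define
$$
w(t)=\int_{t_m}^tu\,ds,\qquad
\chi_m(t)=\xi_1^2+\|\eta\|^2+w^2+\frac1{r_m}\int_{t_m}^t(\xi_1^2+\|\eta\|^2)\,ds. \tag{12}
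$$

- *Feedback phase.* Apply (8) until the first time $\tau_m\ge t_m$ at which $\chi_m\ge\epsilon_m^2/4$. If there is no such time, this phase lasts forever.
- *Transfer phase.* Freeze $\eta$ and apply $u=\bar u\operatorname{sgn}(d_m-w(\tau_m))$. Stop at the first time $t_{m+1}\ge\tau_m$ at which $w=d_m$ or $|y|\ge Y_m$, and start stage $m+1$.

Either phase may have length zero.

### D. Main Results

**Theorem 1.** Let $\varpi=0$, and let Assumption 1 and (C1) hold. The controller of Section III-C achieves global regulation. Every solution passes through finitely many stages, $|u|\le\bar u$ at all times, and $u(t)\to0$.

*Proof.* *Step 1: bounds enforced by the logic.* On every phase of positive length, $|y|\le Y_m$, $\|\eta\|\le\epsilon_m/2$ and $|u|\le\bar u$. With $\bar\gamma=\max_{|u|\le\bar u}\gamma(u)$, it follows that on such phases
$$
\frac{n\gamma(u)\rho(|y|)}{r_m}\le\kappa_m:=\frac{n\bar\gamma\rho(Y_m)}{r_m},\qquad\kappa_m\to0. \tag{13}
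$$
Next, $|w(\tau_m)|\le\epsilon_m/2$, and the transfer moves $w$ monotonically toward $d_m$. Hence $|w|\le\epsilon_m$ throughout the stage. The transfer satisfies $\int|u|\,dt\le2\epsilon_m$ and lasts at most $2\epsilon_m/\bar u$.

By Lemma 4, no solution escapes in finite time within a stage. So either some feedback phase lasts forever, or every stage ends. Suppose that every stage ends. We do not assume $t_m\to\infty$, so the contradiction below also excludes accumulation of switching times.

*Step 2: the first $n-1$ scaled states become negligible.* Consider only $m$ so large that $\kappa_m\le\kappa_*$. Let $q_m=\|\xi(t_m)\|$, computed with the gain $r_m$. Lemma 3 gives $\|\xi\|\le Cq_m$ on the feedback phase. On the transfer phase, (6), (7) and (13) give $\|\dot\xi\|\le2\|\xi\|+2|u|$. By Gronwall's inequality,
$$
\|\xi(t)\|\le C_1(q_m+\epsilon_m),\qquad t\in[t_m,t_{m+1}], \tag{14}
$$
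where $C_1=4Ce^{4/\bar u}$.

Let $H_m$ be the norm of the first $n-1$ components of $\xi(t_m)$, and put $D_m=|x_n(t_m)|+\epsilon_m$. Changing the gain multiplies each of these components by at most $r_m/r_{m+1}$. Therefore
$$
H_{m+1}\le C_1\frac{r_m}{r_{m+1}}(H_m+D_m).
$$
Since $x_n(t)-x_n(t_m)=w(t)$ during stage $m$, we have $D_m\le D_{m+1}+2\epsilon_m$. Using also $D_{m+1}\ge\epsilon_{m+1}$, we obtain
$$
\frac{H_{m+1}}{D_{m+1}}\le C_1\Big(\frac{r_m}{r_{m+1}}+\frac{2\epsilon_mr_m}{\epsilon_{m+1}r_{m+1}}\Big)\Big(\frac{H_m}{D_m}+1\Big).
$$
The coefficient tends to zero by (10), so $H_m/D_m$ is bounded and then tends to zero. Also, $D_m\le|x_n(0)|+m$, while $r_m$ grows faster than any geometric sequence. Thus
$$
H_m/D_m\to0,\qquad(q_m+\epsilon_m)/r_m\to0. \tag{15}
$$

*Step 3: all late transfers are completed.* We have $|y(t_{m+1})|\le\max\{|y(t_m)|,Y_m\}$, and $Y_m/Y_{m+1}\to0$ by (10). Hence $|y(t_m)|/Y_m\to0$. For large $m$ it follows that $|\xi_1(\tau_m)|\le\epsilon_m/2$, whether or not the feedback phase has positive length.

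During the transfer, $|\dot\xi_1|\le2\|\xi\|/r_m+\kappa_m|u|$. By (14) and (15), $\xi_1$ changes by at most
$$
\epsilon_m\Big(\frac{4C_1(q_m+\epsilon_m)}{\bar ur_m}+2\kappa_m\Big)=o(\epsilon_m).
$$
So $|y|$ stays below $Y_m$, and the transfer ends with $w=d_m$. In other words, $x_n(t_{m+1})=x_n(t_m)+d_m$ for all large $m$.

*Step 4: some feedback phase never ends.* By (11), $x_n(t_m)x_n(t_{m+1})\le0$ for infinitely many $m$. Along these indices, $|x_n(t_m)|\le|d_m|$ and $D_m\le2\epsilon_m$. By (11) and (15),
$$
q_m\le H_m+|d_m|=o(\epsilon_m).
$$
On the feedback phase, Lemma 3 gives $|w|=|\xi_n(t)-\xi_n(t_m)|\le2Cq_m$, and hence
$$
\chi_m\le5C^2q_m^2. \tag{16}
$$
For a large index of this kind, (16) contradicts $\chi_m(\tau_m)\ge\epsilon_m^2/4$.

*Step 5: convergence.* Some stage $M$ therefore has $\chi_M<\epsilon_M^2/4$ on $[t_M,\infty)$. By (12) and (8), $w$ is bounded, and $y,\eta,u$ are bounded and square integrable. Lemma 4 shows that $x$ is bounded and tends to zero. Finally, $\eta,\dot\eta\in L^2$, so $\eta\to0$ and $u\to0$. ∎

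**Remark 1.** The proof explains the form of (C1). At output level $Y$, the gain must exceed a multiple of $\rho(Y)$. The feedback then captures an interval of values of $x_n$ of length of order $Y/\rho(Y)^{n-1}$. Condition (C1) says that these lengths have infinite sum over dyadic levels, which allows the intervals to sweep the whole line.

For the converse, an *output feedback controller* is any deterministic causal rule that answers each smooth signal $y$ on $[0,\infty)$ with a locally integrable input on a maximal interval $[0,T)$, $0<T\le\infty$. The case $T<\infty$ means that the controller breaks down. No restriction is placed on memory, dimension or amplitude.

We use the Hardy–Littlewood maximal inequality [12, Theorem 7.4]. For a finite positive Borel measure $\mu$ on $\mathbb R$, it states that the set
$$
\Big\{c\in\mathbb R:\ \sup_{\delta>0}\frac{\mu((c-\delta,c+\delta))}{2\delta}>1\Big\} \tag{17}
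$$
has Lebesgue measure at most $3\mu(\mathbb R)$.

**Theorem 2.** Let $\varpi=0$, suppose that (C1) fails, and let $\theta>0$. For every output feedback controller, regulation fails for some initial state of some system satisfying Assumption 1 with $\gamma\equiv\theta$. If the controller answers smooth outputs with piecewise continuous inputs on $[0,\infty)$, the $f_i$ can be taken piecewise continuous in $t$, as in [1].

*Proof.* For $n=2$, take $f_1=\theta\rho(|y|)|u|$ and $x(0)=(Y,1)$, where $Y>0$ and $\int_Y^\infty ds/\rho(s)\le\theta/2$. As long as $x_2\ge0$, we have $\dot y\ge\theta\rho(y)|u|$, and hence $\int_0^t|u|\,ds\le1/2$. So $x_2\ge1/2$ on the whole interval of existence.

Now let $n\ge3$. Take $y_*,h,g$ from Section II-C with $k=1$ and $K=(1+4\pi)/\theta$. Let $u$, defined on $[0,T)$, be the controller's answer to $y_*$. We construct a system that produces $y_*$ under this input.

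*Step 1: choice of $x_n(0)$.* Put $W(t)=\int_0^tu\,ds$. Let $\mu$ be the image under $-W$ of the finite measure $|h(t)|dt$ on $[0,T)$. Choose $c$ outside the set (17), and put $v=c+W$. Then
$$
\int_{\{|v|<\delta\}}|h|\,ds\le2\delta\qquad\text{for all }\delta>0.
$$
In particular, $h=0$ almost everywhere on $\{v=0\}$.

For $\zeta\ne0$, let $\phi(\delta)=|\zeta|/(\zeta^2+\delta^2)$. Writing $\phi(|v|)=\int_{|v|}^\infty(-\phi')\,d\delta$ and exchanging the integrals, we get
$$
\int_0^T\frac{|\zeta|\,|h(s)|}{\zeta^2+v(s)^2}\,ds\le\int_0^\infty2\delta\,(-\phi'(\delta))\,d\delta=\pi. \tag{18}
$$

*Step 2: a correction term.* Define $F(t,0)=0$ and
$$
F(t,\zeta)=\int_0^t(1+s)h(s)\frac{2\zeta^2}{\zeta^2+v(s)^2}\,ds,\qquad\zeta\ne0.
$$
This function is $C^1$ where $\zeta\ne0$. There, (18) and direct differentiation give
$$
|F|\le2\pi(1+t)|\zeta|,\qquad|F_\zeta|\le4\pi(1+t),\qquad|F_t|\le2(1+t)|h(t)|.
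$$
Hence $F$ is locally Lipschitz on $[0,T)\times\mathbb R$, and $z(t)=F(t,v(t))$ is locally absolutely continuous. Almost everywhere on $\{v\ne0\}$,
$$
\dot z=(1+t)h+F_\zeta(t,v)\,u. \tag{19}
$$
Almost everywhere on $\{v=0\}$, we have $\dot z=u=h=0$. Here we used that an absolutely continuous function has zero derivative almost everywhere on its zero set.

*Step 3: the system.* Where $t<T$ and $v(t)\ne0$, set
$$
\alpha=-1+\frac z{(1+t)v},\qquad\beta=1-\frac{F_\zeta(t,v)}{1+t}.
$$
Elsewhere set $\alpha=\beta=0$. Then $|\alpha|,|\beta|\le1+4\pi$. Define
$$
f_{n-2}=\alpha(t)g(t,y)x_n,\qquad f_{n-1}=\beta(t)g(t,y)u, \tag{20}
$$
and let the other $f_i$ vanish. By (4), Assumption 1 holds with $\gamma\equiv\theta$.

Consider the trajectory
$$
x_i=y_*^{(i-1)}\ \ (i\le n-2),\qquad x_{n-1}=y_*^{(n-2)}+(1+t)v-z,\qquad x_n=v .
$$
By Step 2, almost everywhere on $[0,T)$,
$$
\dot x_{n-2}=x_{n-1}+\alpha(1+t)x_n,\qquad\dot x_{n-1}=x_n+\beta(1+t)u,\qquad\dot x_n=u.
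$$
Since $g(t,y_*)=1+t$, this trajectory solves (1), (20). Its output is $y_*$, to which the controller answers with $u$, so it is a closed-loop solution. Either $T<\infty$ and it cannot be continued, or $y\to\infty$. In both cases regulation fails.

*Step 4: piecewise continuity.* Suppose that $T=\infty$ and $u$ is piecewise continuous. The critical values of a $C^1$ function of one variable form a null set. We may therefore choose $c$ so that, in addition, $v(0)\ne0$ and $u$ is continuous and nonzero at every zero of $v$. Each bounded interval then contains finitely many zeros, and $\alpha,\beta$ are continuous away from them.

Both $z/v$ and $F_\zeta(t,v)$ have the form
$$
\int_0^t(1+s)h(s)\,\varphi\Big(\frac{v(s)}{v(t)}\Big)\frac{ds}{v(t)},\qquad
\varphi(\lambda)=\frac2{1+\lambda^2}\ \text{ or }\ \frac{4\lambda^2}{(1+\lambda^2)^2}.
$$
Let $t$ approach a zero of $v$ from one side. The part of the integral outside small neighborhoods of the zeros tends to zero. In each such neighborhood, the substitution $\lambda=v(s)/v(t)$ and dominated convergence give a limit. Thus $\alpha$ and $\beta$ have one-sided limits. ∎

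**Corollary 1.** For $\varpi=0$ and $\rho(s)=1+s^p$ with $p\ge0$, global regulation by output feedback is possible if and only if $p\le1/(n-1)$. One controller, depending only on $n$ and $\bar u$, covers this entire range.

*Proof.* Condition (C1) holds exactly when $p(n-1)\le1$. In that range, $1+s^p\le2(1+s^{1/(n-1)})$, and the factor $2$ can be absorbed into $\gamma$. ∎

## IV. Discussion on Disturbance Tolerance and State Feedback

### A. Square-Integrable Disturbances

Assume (C2). Take the sequences of Lemma 1 with $k=2$, and put $\epsilon_m=\sqrt{\omega_mr_m}$ and $Y_m=\epsilon_mr_m^{n-1}$. Then
$$
\frac{\rho(Y_m)}{r_m}\to0,\qquad\frac{\epsilon_m}{r_m}\to0,\qquad\sum_m\frac{\epsilon_m^2}{r_m}=\infty. \tag{21}
$$
Discard finitely many terms so that $\|b\|\epsilon_m\le\bar ur_m$. In the switching logic, delete $w$ from (12) and omit the transfer phase, so that $t_{m+1}=\tau_m$.

**Theorem 3.** Let Assumption 1 hold.

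1. Under (C2), this controller achieves global regulation for every $\varpi\in L^2$, with finitely many switches and $|u|\le\bar u$.
2. If (C2) fails, no deterministic causal controller achieves global regulation for all $\varpi\in L^2\cap L^\infty$. This remains true if the whole state is measured and $\gamma\equiv\theta>0$ is known.

*Proof.* 1) As before, (13) and $|u|\le\bar u$ hold on stages of positive length, and no solution escapes within a stage. Suppose that every stage ends. Put
$$
\nu_m=\int_{t_m}^{t_{m+1}}\|\varpi\|^2dt,\qquad U_m=\frac{\|\xi(t_m)\|^2}{r_m},
$$
where $\xi$ is computed with the gain $r_m$. Increasing the gain does not increase $\|\xi\|$. For large $m$, Lemma 3 therefore gives
$$
U_{m+1}\le C^2\frac{r_m}{r_{m+1}}(U_m+\nu_m),\qquad
\frac{\epsilon_m^2}{4r_m}\le\frac{\chi_m(t_{m+1})}{r_m}\le C^2(U_m+\nu_m).
$$
Since $\sum\nu_m<\infty$ and $r_m/r_{m+1}\to0$, the first inequality implies $\sum U_m<\infty$. The second then contradicts (21). Hence a last stage exists, and Step 5 of the proof of Theorem 1 applies to $x$, $\eta$ and $u$.

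2) First let $n\ge3$. Take $y_*,h,g$ from Section II-C with $k=2$ and $K=1/\theta$. Set
$$
f_{n-2}=-g(t,y)x_n,\qquad f_{n-1}=g(t,y)u,\qquad\varpi_n=-h, \tag{22}
$$
and let the other $f_i$ and $\varpi_i$ vanish. For any locally integrable input, differentiation shows that
$$
x_n=\int_0^t(u-h)\,ds,\qquad x_{n-1}=y_*^{(n-2)}+(1+t)x_n,\qquad x_i=y_*^{(i-1)}\ \ (i\le n-2)
$$
solves (1). Its initial state does not depend on $u$, and it is unique because (22) is locally Lipschitz in $x$. Thus $y=y_*$ under every input, and regulation fails.

For $n=2$, take $f_1=\theta\rho(|y|)|u|$, $\varpi_1=0$ and $x(0)=(2,0)$. For $l\ge0$, put
$$
L_l=2^l,\qquad\delta_l=\frac{3L_l}{\theta\rho(L_l)},\qquad S_l=\sum_{j=0}^l\delta_j,
$$
and let $S_{-1}=0$. We build $\varpi_2$ in successive rounds along a closed-loop solution, which causality permits. Round $l$ ends when the integral of $|u|$ over that round reaches $\delta_l$. Within the round, let $\varpi_2=S_l^2/L_l$ during the first $L_l/S_l$ time units and $\varpi_2=0$ afterward.

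Suppose that round $l$ starts with $y\ge2L_l$ and $x_2\ge-S_{l-1}$, as round $0$ does. Then $x_2\ge-S_l$ throughout the round, and $x_2\ge0$ after its first $L_l/S_l$ time units. Hence $y\ge L_l$ throughout. If the round ends, then
$$
y\ge L_l+\theta\rho(L_l)\delta_l=2L_{l+1}.
$$
By induction, $y\ge1$ in all rounds, and $y$ is unbounded if there are infinitely many. So regulation fails.

It remains to check that $\varpi_2$, extended by zero if necessary, is admissible. Since (C2) fails, $\sum L_l^2/\rho(L_l)^3<\infty$, that is, $(\delta_lL_l^{-1/3})\in\ell^3$. Moreover,
$$
S_lL_l^{-1/3}=\sum_{j\le l}2^{(j-l)/3}\,\delta_jL_j^{-1/3},
$$
so $(S_lL_l^{-1/3})\in\ell^3$ by Young's convolution inequality. Therefore $\int\varpi_2^2dt\le\sum S_l^3/L_l<\infty$, and the amplitudes $S_l^2/L_l$ are bounded. ∎

### B. State Feedback

For $n\ge3$, measuring the state permits faster growth than (C1) allows.

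**Theorem 4.** Let $n\ge3$ and $\varpi=0$, and let Assumption 1 hold. Global regulation by causal state feedback is possible if and only if $\liminf_{s\to\infty}\rho(s)^{n-2}/s=0$.

*Proof.* If the condition fails, then $\rho(s)^{n-2}\ge cs$ for all $s\ge0$ and some $c>0$. For large $L$, the function $y_*=1+L(1+t)^{n-2}$ satisfies $\rho(y_*-1)\ge1+t$ and has $h=0$. System (22) is then undisturbed, and its output is $y_*$ under every input.

Conversely, choose $Y_l\to\infty$ with $\rho(Y_l)^{n-2}/Y_l\to0$. We first exclude finite escape under $|u|\le\bar u$. Fix an initial state and a bounded time interval. As long as $|y|\le Y_l$, downward induction on $i$ in (1), (2) gives
$$
|x_i|\le c\,\rho(Y_l)^{\lceil(n-i)/2\rceil},
$$
with $c$ independent of $l$. Since $\lceil(n-1)/2\rceil\le n-2$, the output cannot reach $Y_l$ when $l$ is large. So $x$ is bounded on the interval.

Next, put $R_l=\big(Y_l^{1/(n-2)}\max\{\rho(Y_l),Y_l^{1/(n-1)}\}\big)^{1/2}$. Then
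$$
\rho(Y_l)/R_l\to0,\qquad Y_l/R_l^{n-1}\to0,\qquad Y_l/R_l^{n-2}\to\infty .
$$
In stage $m$, first steer $x_n$ to zero with $|u|=\bar u$. Then choose $l\ge m$ so large that $r_m=R_l$ and $\epsilon_m=Y_l/R_l^{n-1}$ satisfy
$$
r_m\ge1,\qquad\|b\|\epsilon_m\le\bar ur_m,\qquad m\|x\|\le\epsilon_mr_m
$$
at the current state. Run the feedback phase of Section III-C, and start the next stage if it ends.

This phase begins with $\|\xi\|\le\|x\|/r_m\le\epsilon_m/m$. For large $m$, (13) and (16) show that it never ends. Step 5 of the proof of Theorem 1 finishes the argument. ∎

## V. Examples and Comparisons

Table I specializes the results to power growth.

**Table I. Admissible powers for $\rho(s)=1+s^p$.**

| Setting | Sufficient range in [1] | Exact range proved here |
|---|---|---|
| Output feedback, $\varpi=0$ | $p<1/n$ | $p\le1/(n-1)$ |
| Output feedback, $\varpi\in L^2\cap L^\infty$ | $p<1/n$ | $p\le2/(2n-1)$ |
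| State feedback, $\varpi=0$, $n\ge3$ | not treated separately | $p<1/(n-2)$ |

**Example 1.** Consider
$$
\begin{aligned}
\dot x_1&=x_2+\vartheta_1(t)e^{u^2}\sqrt{1+|y|}\,(x_3\cos x_2+u),\\
\dot x_2&=x_3+\vartheta_2(t)\sqrt{1+|y|}\,u,\qquad\dot x_3=u,
\end{aligned}
$$
with unknown bounded measurable $\vartheta_1,\vartheta_2$. Here $p=1/2$ is critical, whereas [1] requires $p<1/3$. Take $a=(3,3,1)^{\rm T}$, $b=(1,3,3)^{\rm T}$ and $\bar u=1$. Starting from $m=3$, use
$$
r_m=m!,\qquad\epsilon_m=m^{-1/2},\qquad d_m=N(m+1)-N(m),\qquad N(s)=s^{1/5}\sin(s^{1/5}).
$$
For $\rho(s)=1+\sqrt s$, we have $\rho(Y_m)/r_m=1/m!+m^{-1/4}$, so (10) holds. Also, $|d_m|\le\frac25m^{-3/5}$, and $N(m)$ is unbounded in both directions, so (11) holds. The proof of Theorem 1 uses only these properties and $\|b\|\epsilon_m\le\bar ur_m$. It gives global regulation with $|u|\le1$.

**Example 2.** Let $\varpi=0$ and $\rho(s)=\big((1+s)\ln^q(e+s)\big)^{1/(n-1)}$ with $q\ge0$. By Theorems 1 and 2, the class can be regulated by output feedback exactly when $q\le1$. For $n\ge3$, Theorem 4 shows that state feedback succeeds for every $q$.

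**Remark 2.** These results concern solvability. The gains grow quickly, so transients may be long and large, and no improvement over the transient performance reported in [1] is claimed. The negative results concern the whole uncertain class and do not exclude regulation of a particular known plant.

## VI. Conclusion

For the uncertain feedforward class of Assumption 1, global regulation by deterministic causal output feedback is possible exactly under (C1). With square-integrable disturbances, it is possible exactly under (C2). Both limits are attained by controllers that switch finitely often, obey a prescribed input bound, and need no knowledge of the input factor in the growth rate.
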